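\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\U}{\mathcal U_d}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\title{Minimax Estimation of Unimodal Densities in Every Dimension\\ under the Weighted Integrated Square Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the class of all densities on $\R^d$ with convex upper level sets, with no assumption on smoothness, boundedness, tails or the position of the mode. The weighted integrated square distance $\int(f-g)^2x\,dx$ between nonincreasing densities has an affine invariant extension to arbitrary densities. We construct a minimum distance estimator whose error in this distance is bounded, for every sample, in terms of a multiscale statistic of Kolmogorov--Smirnov type. For each fixed $d$ we show that the minimax risk has the exact order $n^{-4/(d+5)}$ if $d\le3$ and $n^{-2/(d+1)}$ if $d\ge3$. Under a bound on $\int f^{1+\gamma}\int f^{1-\gamma}$ for some $0<\gamma<1$, the same estimator attains this order in squared Hellinger distance and the optimal order $n^{-2/(d+5)}$ in $L^1$. The main tool is a sharp entropy bound for bounded quasi-concave functions on a cube at the critical exponent $(d+1)/(d-1)$, $d\ge2$. The estimator is not claimed to be computationally efficient.
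\end{abstract}

\section{Introduction}\label{sec:1}

The attraction of a shape restriction in density estimation is that it can take the place of smoothness assumptions. On the line the basic examples are nonincreasing densities (Grenander (1956)) and unimodal densities (Birg\'e (1997)). In several dimensions unimodality is usually understood as convexity of the upper level sets. Estimators using this property were proposed by Sager (1982), Hartigan (1987) and Polonik (1995). Rates under further regularity conditions were obtained by Polonik (1995) and, for a single level set, by Tsybakov (1997); see Mukherjee et al.\ (2024) for the regression problem. A minimax theory is available for the much smaller class of log-concave densities. There the squared Hellinger risk has, for $d\ge2$ and up to logarithms, the order $n^{-2/(d+1)}$ (Kim and Samworth (2016), Kur, Dagan and Rakhlin (2019)). We ask how accurately a density can be estimated when nothing but its unimodality is known.

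Let $X_1,\dots,X_n$ be i.i.d.\ random vectors with a density $f$ from the class
\begin{equation}
 \U=\big\{\text{densities $f$ on $\R^d$}:\ \{f\ge t\}\text{ is convex for every }t>0\big\}.
\end{equation}
The usual losses give no answer on the whole of $\U$. Its members need not be square integrable, and the lower bounds of Birg\'e (1987) exclude a uniform rate in $L^1$, hence in Hellinger distance, even for nonincreasing densities. Shashiashvili (2018) showed that a weight removes this obstacle. He proved, for every nonincreasing density on $[0,1]$, that the Grenander estimator $f_n^{G}$ satisfies
\begin{equation}\label{eq:source}
 \int_0^1(f_n^{G}(x)-f(x))^2\,x\,dx\le 2\sup_x|F_n(x)-F(x)|\quad\text{a.s.},
\end{equation}
where $F_n$ and $F$ are the empirical and the true distribution functions. The weighted risk is therefore $O(n^{-1/2})$ uniformly in $f$.

The weight $x$ appears to require a half-line and a known mode. In fact it requires neither. For arbitrary densities $f,g$ on $\R^d$ put
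\begin{equation}\label{eq:D}
 D(f,g)=\frac12\iint\big(f(x)\wedge f(y)-g(x)\wedge g(y)\big)^2\,dx\,dy .
\end{equation}
If $f$ and $g$ are nonincreasing densities on $(0,\infty)$, then $f(x)\wedge f(y)=f(x\vee y)$, and so
\begin{equation}
 D(f,g)=\int_0^\infty(f(x)-g(x))^2\,x\,dx .
\end{equation}
In general $\sqrt D$ is a metric, and it is invariant under affine changes of variables. Also $D\le1$, because $(f(x)\wedge f(y))^2\le f(x)f(y)$. For the uniform densities on two sets $K,L$ of unit volume, $D=1-|K\cap L|^2$. Here and below $|K|$ denotes Lebesgue measure.

Introduce the exponents
\begin{equation}
 \rho=\min\Big\{\frac4{d+5},\frac2{d+1}\Big\},\qquad \sigma=\frac2{d+5}.
\end{equation}
Thus $\rho=\frac23,\frac47,\frac12,\frac25,\dots$ for $d=1,2,3,4,\dots$. In Section \ref{sec:3} we define a discrepancy $\Delta_n(f)$ between the sample and a density $f$. It is a squared multiscale statistic of Kolmogorov--Smirnov type, and it has order $1/n$ whenever the sample is drawn from $f$. Our main result (Theorem \ref{th:main}) says that an approximate minimizer $\widehat f_n\in\U$ of this discrepancy satisfies
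\begin{equation}
 D(\widehat f_n,f)\le C_d\big(\Delta_n(f)^\rho+\Delta_n(f)\log(en)\big)
\end{equation}
for every sample and every $f\in\U$.

The first consequence is a uniform risk bound. Together with a lower bound (Theorem \ref{th:lower}) it gives, for all $d\ge1$ and $n\ge1$,
\begin{equation}\label{eq:minimax}
 c_d\,n^{-\rho}\le\inf_{\widetilde f_n}\ \sup_{f\in\U}E\,D(\widetilde f_n,f)
 \le\sup_{f\in\U}E\,D(\widehat f_n,f)\le C_d\,n^{-\rho}.
\end{equation}
Next, the same estimator handles the classical losses under the affine invariant condition
\begin{equation}\label{eq:renyi}
 \int f^{1+\gamma}\,dx\cdot\int f^{1-\gamma}\,dx\le H,\qquad\text{where }0<\gamma<1,\ H\ge2,
\end{equation}
which allows polynomial tails and polynomial poles. Without knowing $\gamma$ or $H$, it attains on this subclass the minimax orders $n^{-\rho}$ in squared Hellinger distance and $n^{-\sigma}$ in $L^1$ (Theorems \ref{th:classical} and \ref{th:lower}). Every log-concave density satisfies \eqref{eq:renyi} with $\gamma=1/2$, $H=2^d$. Hence for $d\ge3$ the Hellinger rate of the log-concave class persists under unimodality and \eqref{eq:renyi} alone. The constants in these results are not explicit, and we do not provide an efficient algorithm for $\widehat f_n$.

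The principal difficulty is geometric and is dealt with in Section \ref{sec:2}. For $d\ge2$, the quasi-concave functions from the unit cube to $[0,1]$ are shown to have $\varepsilon$-entropy $O(\varepsilon^{-(d+1)/2})$ in $L^p$ with $p=(d+1)/(d-1)$. At this exponent smooth slopes and jumps of all heights are equally expensive to describe. Treating the heights separately loses logarithms, as in the critical case for coordinatewise monotone functions in Gao and Wellner (2007). For square loss the critical case is $d=3$. We show instead that the important Macbeath regions of all level sets together form one connected set in a graph of bounded degree, so that each costs only a bounded number of bits.

Several tools are borrowed. Macbeath regions go back to Macbeath (1952); for their use in approximating a single convex body see B\'ar\'any and Larman (1988) and Abdelkader and Mount (2018). Our count of them is modelled on the weak type estimate of Cohen, DeVore, Petrushev and Xu (1999), and coding by connected sets on Cohen, Dahmen, Daubechies and DeVore (2001). The estimator follows the minimum distance principle of Yatracos (1985). Diakonikolas, Kane and Stewart (2017) combined that principle with polytopal approximation of level sets to obtain the $L^1$ rate $n^{-\sigma}$, up to logarithms, for log-concave densities.

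Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

\section{Statement and proof of the geometric lemmas and the entropy bound}\label{sec:2}

In this section $d\ge2$, $\B$ is the closed unit ball, and
\[
 \alpha=\frac{d-1}{d+1},\qquad p=\frac1\alpha,\qquad\text{so that}\quad \alpha(p-1)=1-\alpha=\frac2{d+1}.
\]
Let $R=R(d)$ be a constant, to be specified in the proof of Theorem \ref{th:entropy}. We first study functions of the form
\begin{equation}\label{eq:F}
 F(x)=\int_0^1\ind_{K_t}(x)\,dt,\qquad \B\subset K_t\subset R\B,
\end{equation}
where the sets $K_t$ are compact, convex and nonincreasing in $t$. If $t<F(x)$ then $x\in K_t$, and if $x\in K_t$ then $F(x)\ge t$. Put
\[
 A_t(x)=(K_t-x)\cap(x-K_t),\qquad M_t(x)=x+A_t(x).
\]
The set $M_t(x)$ is the Macbeath region of $K_t$ at $x$. It has positive volume exactly when $x$ is interior to $K_t$. For fixed $x$ these regions are nested.

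By a \emph{body} we mean a centrally symmetric compact convex set with nonempty interior. We begin with three elementary facts.

\begin{lemma}\label{lem:elem}
Let $A,A'$ be bodies centred at the origin.
\begin{itemize}
\item[(a)] If $z\in\partial A$ and $\lambda\ge0$, then $|A+[-\lambda z,\lambda z]|\ge(1+\lambda)|A|$.
\item[(b)] If one of $A,A'$ contains the other and $|A'|\le\kappa|A|$ with $\kappa\ge1$, then $A'\subset2^d\kappa A$.
\item[(c)] If $y-x\in\frac12A_t(x)$, then $\frac12A_t(x)\subset A_t(y)\subset\frac32A_t(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The chords of $A$ parallel to $z$ are no longer than $[-z,z]$, and each is lengthened by $\lambda$ times the length of $[-z,z]$.

(b) We may assume $A\subset A'$. If $z\in\partial A$ and $\lambda z\in A'$, then $A'\supset\frac12(A+[-\lambda z,\lambda z])$. By (a), $\lambda\le2^d\kappa$.

(c) The first inclusion follows from $y+\frac12A_t(x)\subset M_t(x)$. For the second, write $x=\frac23y+\frac13(3x-2y)$ and note that $3x-2y\in K_t$. This gives $x+\frac23A_t(y)\subset K_t$.
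\end{proof}

We sort the levels by the volume of the Macbeath region. For $j\in\mathbb Z$ define
\begin{equation}
 J_j(x)=\{t\in(0,1):2^{-j-1}<|A_t(x)|\le2^{-j}\},\qquad h_j(x)=2^{-j\alpha}|J_j(x)|.
\end{equation}
Then $h_j\le\min(C,2^{-j\alpha})$. Since each $\partial K_t$ is a null set, $F=\sum_j|J_j|$ almost everywhere.

\begin{lemma}\label{lem:count}
For every $a>0$,
\begin{equation}\label{eq:count}
 \sum_j2^j\,|\{h_j>a\}|\le\frac Ca,\qquad
 \Big\|\sum_j|J_j|\,\ind\{h_j\le a\}\Big\|_p\le Ca^{1-\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z$ be the set of pairs $(t,x)$ with $0<t<F(x)$ and $(F(x)-t)|A_t(x)|^\alpha\le a$. This product is nonincreasing in $t$. Hence the section of $Z$ at $x$ is an interval, possibly empty, with right end $F(x)$. Denote its length by $\ell_a(x)$. We claim that
\begin{equation}\label{eq:strong}
 \int\ell_a^p\,dx=p\iint_Z(F(x)-t)^{p-1}\,dx\,dt\le Ca^{p-1}.
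\end{equation}

Fix $t$. For $y\in\partial K_t$ let $r(y)$ be the largest $r\in[0,1]$ such that $K_t$ contains a closed ball of radius $r$ passing through $y$. Lemma 4 of Sch\"utt and Werner (1990) states that, for a compact convex set containing a unit ball and $0\le s\le1$, the set $\{r\ge s\}$ carries at least the fraction $(1-s)^{d-1}$ of the surface area. As $\alpha<1$ and $K_t\subset R\B$, it follows that
\begin{equation}\label{eq:roll}
 \int_{\partial K_t}r(y)^{-\alpha}\,dy\le C .
\end{equation}
Write $x=(1-\delta)y$ with $0<\delta\le1$. Take the convex combination, with weights $1-\delta$ and $\delta$, of the ball through $y$ and of $\B$. This is a ball in $K_t$, of radius at least $\max(r(y),\delta)$, in which $x$ lies at depth $\delta$. Therefore $M_t(x)$ contains a double cone of half-height $\delta$ and radius $\sqrt{\delta r(y)}$, which gives
\[
 |A_t(x)|^{1-\alpha}\ge c\,\delta\,r(y)^\alpha .
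\]
If $(t,x)\in Z$, we obtain
\[
 \delta\,(F(x)-t)^{p-1}\le Ca^{p-1}r(y)^{-\alpha}.
\]
The function $F((1-\delta)y)$ is nondecreasing in $\delta$, because every $K_s$ contains the origin. So the left side bounds the integral of $(F-t)_+^{p-1}$ over the part $(0,\delta]$ of the ray. Taking the supremum over all $\delta$ with $(t,x)\in Z$, we get
\[
 \int_0^1(F-t)_+^{p-1}\,\ind_Z\,d\delta\le Ca^{p-1}r(y)^{-\alpha}.
\]
Since $dx\le R\,d\delta\,dy$, the bound \eqref{eq:roll} proves \eqref{eq:strong}.

Now suppose $h_j(x)>a$. The set $J_j(x)\subset(0,F(x)]$ has length greater than $a2^{j\alpha}$. Hence $|A_t(x)|\le2^{-j}$ for all $t\ge F(x)-a2^{j\alpha}$, and so $\ell_a(x)\ge a2^{j\alpha}$. Summing geometric series, we find
\[
 \sum_j2^j\ind\{h_j>a\}\le2(\ell_a/a)^p,\qquad
 \sum_j|J_j|\,\ind\{a<h_j\le2a\}\le C\ell_a .
\]
The first inequality and \eqref{eq:strong} give the first bound in \eqref{eq:count}. For the other bound, apply the second inequality with $2^{-i}a$, $i\ge1$, in place of $a$, and add the estimates $\|\ell_{2^{-i}a}\|_p\le C(2^{-i}a)^{1-\alpha}$.
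\end{proof}

For a body $S$ let $\lambda\cdot S$ be its dilation by the factor $\lambda$ about its own centre. Comparison of support functions shows that $S\subset S'$ implies $\lambda\cdot S\subset\lambda\cdot S'$ for $\lambda\ge1$. Consequently
\[
 \dist(S,S')=\log\min\{\lambda\ge1:\ S\subset\lambda\cdot S',\ S'\subset\lambda\cdot S\}
\]
is an affine invariant metric on bodies. Fix a maximal family $\mathcal N$ of bodies with mutual distances at least $\log2$, such that $\B\in\mathcal N$. Every body is within $\log2$ of a member of $\mathcal N$. Moreover,
\begin{equation}\label{eq:degree}
 \text{a $\dist$-ball of radius $s$ contains at most $C(d,s)$ members of $\mathcal N$.}
\end{equation}
Indeed, by John's theorem we may suppose that the centre of this ball lies between $\B$ and $d\B$. All bodies in the ball then lie in $de^s\B$ and have inradius at least $e^{-s}$, and such bodies form a compact set by Blaschke's theorem.

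Call $M_t(x)$ \emph{heavy} if $t\in J_j(x)$ and $h_j(x)>a$.

\begin{lemma}\label{lem:connect}
There is $\Lambda=\Lambda(d)$ such that, for every $a>0$,
\begin{itemize}
\item[(a)] each heavy body is joined to $\B$ by a finite chain of heavy bodies with steps of length at most $\Lambda$;
\item[(b)] the heavy bodies are covered by at most $C/a$ $\dist$-balls of radius $\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $M_s(x)$ be heavy, with $s\in J=J_j(x)$. By Lemma \ref{lem:elem}(b),
\begin{equation}\label{eq:comparable}
 A_t(x)\subset2^{d+1}A_{t'}(x)\quad\text{for all }t,t'\in J .
\end{equation}
Thus the numbers $\lambda_t=\sup\{\lambda:\lambda x\in A_t(x)\}\in(0,\infty]$, $t\in J$, agree within the factor $2^{d+1}$. Let $L\ge2$ be a constant to be chosen, and put $\theta=L\lambda_s$.

If $\theta>1/2$, then $K_s$ contains both $\B$ and the point $(1+\frac1{2L})x$. Hence $M_s(x)$ contains the ball of radius $1/(2L+1)$ about $x$, and $\dist(M_s(x),\B)\le C(d,L)$.

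If $\theta\le1/2$, put $x'=(1-\theta)x$. For $t\in J$ we have
\begin{equation}\label{eq:step}
 \tfrac12A_t(x)+\theta\B\subset A_t(x')\subset CL\,A_t(x).
\end{equation}
The first inclusion follows from $(1-\theta)M_t(x)+\theta\B\subset K_t$. The second holds because $x$ is a convex combination of $x'$ and $(1+\lambda_t)x\in K_t$ in which $x'$ has weight $\lambda_t/(\lambda_t+\theta)\ge c/L$. Since $\pm x/R\in\B$, Lemma \ref{lem:elem}(a) with $z=\lambda_tx$ gives
\[
 cL\le|A_t(x')|/|A_t(x)|\le CL^d .
\]
So $J$ is covered by at most $C\log L$ sets $J_{j'}(x')$, all with $2^{-j'}\ge cL2^{-j}$. For one of those meeting $J$,
\[
 h_{j'}(x')\ge\frac{cL^\alpha}{\log L}\,h_j(x)\ge2h_j(x),
\]
provided $L=L(d)$ is large enough. For $t\in J\cap J_{j'}(x')$ the body $M_t(x')$ is heavy. Its distance from $M_s(x)$ is at most $C(d,L)$, by \eqref{eq:comparable}, \eqref{eq:step} and $x-x'\in L\,A_s(x)$. We repeat this step. Since the functions $h_j$ are uniformly bounded, the case $\theta>1/2$ must eventually occur.

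(b) Consider heavy bodies $M_{t_i}(x_i)$, with $t_i\in J_{j_i}(x_i)$, at mutual distances greater than $\Lambda$. It suffices to show that their number is at most $C/a$. Put $U_i=x_i+2^{-d-2}A_{t_i}(x_i)$, so that $|U_i|\ge c2^{-j_i}$.

Let $y\in U_i$. By \eqref{eq:comparable}, Lemma \ref{lem:elem}(c) applies to $x_i$, $y$ and every $t\in J_{j_i}(x_i)$. Thus each such $t$ lies in some $J_{j'}(y)$ with $|j'-j_i|\le d$, and $h_{j'}(y)>ca$ for one of these $j'$.

If $j_i=j_l$ and $y\in U_i\cap U_l$, then $M_{t_i}(y)$ and $M_{t_l}(y)$ are nested and have comparable volumes. Lemma \ref{lem:elem}(b),(c) then gives $\dist(M_{t_i}(x_i),M_{t_l}(x_l))\le C$. So, for large $\Lambda$, the sets $U_i$ with the same index $j_i$ are disjoint. Therefore
\[
 \#\{i:j_i=j\}\le C2^j\sum_{|j'-j|\le d}|\{h_{j'}>ca\}|,
\]
and we sum over $j$ using \eqref{eq:count}.
\end{proof}

\begin{lemma}\label{lem:approx}
For every integer $k\ge1$ there is a list of at most $e^{Ck}$ linear subspaces of $L^p$, each of dimension at most $Ck$, such that every function \eqref{eq:F} is within $Ck^{-2/(d+1)}$ of one of them.
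\end{lemma}

\begin{proof}
Take $a=1/k$, and let $\eta=\eta(d)\le1/8$ be small. Whenever $h_j(x)>a$ for some $j$, let $j(x)$ be the largest such $j$. Choose $t(x)\in J_{j(x)}(x)$ and put $M(x)=M_{t(x)}(x)$. Then choose $S(x)\in\mathcal N$ within $\log2$ of $\eta\cdot M(x)$, so that
\begin{equation}\label{eq:sandwich}
 \eta\cdot M(x)\subset2\cdot S(x)\subset4\eta\cdot M(x).
\end{equation}
Let $\mathcal S$ be the set of all the bodies $S(x)$.

We count the possible sets $\mathcal S$. Join two members of $\mathcal N$ if their distance is at most $\Lambda+\log(4/\eta)$. By \eqref{eq:degree} this graph has bounded degree. Consider $\B$ together with all members of $\mathcal N$ within $\log(2/\eta)$ of a heavy body. This set of vertices contains $\mathcal S$. By Lemma \ref{lem:connect} it is connected and has at most $Ck$ elements. It is therefore the range of a walk of length at most $Ck$ starting from $\B$. There are at most $e^{Ck}$ such walks, and hence at most $e^{Ck}$ possibilities for $\mathcal S$.

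Arrange the bodies $2\cdot S$, $S\in\mathcal S$, by increasing volume, breaking ties by a fixed rule. Remove from each body its predecessors. The indicators of the resulting sets span a space of dimension at most $Ck$, which depends only on $\mathcal S$. This space contains the function $\widetilde F$ defined as follows: $\widetilde F(y)$ is the infimum of $F$ over the first body containing $y$, and is zero if there is no such body. Clearly $0\le\widetilde F\le F$.

Suppose that $j(y)$ is defined, and let $t\in J_j(y)$ with $j\le j(y)$. As $y\in2\cdot S(y)$, there is a first body $2\cdot S(x)$ containing $y$. By \eqref{eq:sandwich},
\[
 |M(x)|\le4^d|M(y)|\le2\cdot4^d|A_t(y)|.
\]
Also $y-x\in\frac12A_{t(x)}(x)$. Parts (c) and (b) of Lemma \ref{lem:elem} give in turn
\[
 A_{t(x)}(x)\subset2A_{t(x)}(y)\subset C A_t(y),
\]
with $C$ independent of $\eta$. If $\eta$ is small enough, then
\[
 2\cdot S(x)\subset y+8\eta A_{t(x)}(x)\subset M_t(y)\subset K_t,
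\]
and so $\widetilde F(y)\ge t$. It follows that $\widetilde F(y)\ge\sum_{j\le j(y)}|J_j(y)|$. Thus, whether or not $j(y)$ is defined,
\[
 0\le F(y)-\widetilde F(y)\le\sum_j|J_j(y)|\,\ind\{h_j(y)\le a\}
\]
for almost every $y$. The second bound in \eqref{eq:count} completes the proof.
\end{proof}

Let $\mathcal Q$ be the class of functions from $\R^d$ to $[0,1]$ that vanish outside $[0,1]^d$ and have convex upper level sets.

\begin{thm}\label{th:entropy}
Let $d\ge2$, $p=(d+1)/(d-1)$ and $0<\varepsilon\le1$. Then $\mathcal Q$ can be covered by at most $\exp(C\varepsilon^{-(d+1)/2})$ balls of radius $\varepsilon$ in $L^p$.
\end{thm}

\begin{proof}
Let $\mathcal G$ consist of the functions $\tau F$, with $F$ as in \eqref{eq:F} and $0\le\tau\le1$. We first pass from subspaces to coverings of $\mathcal G$ by a standard argument (see Temlyakov (1998)). For $G\in\mathcal G$ let $G_i$ be the approximation supplied by Lemma \ref{lem:approx} with $k=2^i$, and let $G_{-1}=0$. The difference $G_i-G_{i-1}$ has norm at most $C2^{-i(1-\alpha)}$. It lies in one of $\exp(C2^i)$ spaces of dimension at most $C2^i$. For $i\le l$, comparison of volumes shows that these differences are covered by $\exp(C2^i(l-i+1))$ balls of radius $2^{i-l}2^{-l(1-\alpha)}$. Adding over $i\le l$, we cover $\mathcal G$ by $\exp(C2^l)$ balls of radius $C2^{-l(1-\alpha)}$. So the asserted bound holds for $\mathcal G$, and it holds for all $\varepsilon>0$ because $\mathcal G$ is bounded.

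Now let $F\in\mathcal Q$, let $K_t$ be the closure of $\{F\ge t\}$, and put $I_i=\{t\in(0,1):2^{-i-1}<|K_t|\le2^{-i}\}$. Almost everywhere,
\[
 F=\sum_{i\ge0}\int_{I_i}\ind_{K_t}\,dt .
\]
If $I_i\ne\emptyset$, the set $\bigcap_{t\in I_i}K_t$ has volume at least $2^{-i-1}$. By John's theorem it contains an ellipsoid of volume at least $c2^{-i}$. This ellipsoid lies in the unit cube, so its semiaxes are at least $c2^{-i}$. Hence it contains a simplex of volume at least $c2^{-i}$ with vertices in $c'2^{-i}\mathbb Z^d$, where $c'=c'(d)$. There are at most $e^{C(i+1)}$ such simplices.

Map this simplex affinely onto a fixed simplex containing $\B$. The images of the sets $K_t$, $t\in I_i$, contain $\B$ and have volume at most $C$. They therefore lie in $R\B$ for some $R=R(d)$, and this fixes $R$. The $i$th summand is thus a member of $\mathcal G$ composed with one of $e^{C(i+1)}$ affine maps, and the composition multiplies $L^p$ norms by at most $C2^{-i\alpha}$.

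Discard the summands with $i>C\log(2/\varepsilon)$. For the others use a covering of $\mathcal G$ of radius $2^{i\alpha/2}\varepsilon$. The total error is at most $C\varepsilon$. The logarithm of the number of choices is at most $C\varepsilon^{-(d+1)/2}+C\log^2(2/\varepsilon)$, which proves the theorem.
\end{proof}

\section{Statement and proof of the main result and its consequences}\label{sec:3}

From now on $d\ge1$. Put $\beta=\rho/(1-\rho)$. Thus $\beta=4/(d+1)$ for $d\le3$ and $\beta=2/(d-1)$ for $d\ge3$, and always $2/(d+1)\le\beta\le2$. For an integer $k\ge1$, divide $Q=[0,1)^d$ into half-open cubes of side $k^{-2}$, called cells.

\begin{lemma}\label{lem:nets}
There are a family $\mathcal V_k$ of $[0,1]$-valued functions, constant on cells and zero outside $Q$, and a family $\mathcal E_k$ of unions of cells, each with at most $e^{Ck}$ members, such that
\begin{itemize}
\item[(a)] every $F\in\mathcal Q$ admits $u\in\mathcal V_k$ with $\|F-u\|_2^2\le Ck^{-\beta}$ and $\|F-u\|_1\le Ck^{-2/(d+1)}$;
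\item[(b)] every convex $K\subset Q$ admits $K^-,K^+\in\mathcal E_k$ with $K^-\subset K\subset K^+$ and $|K^+\setminus K^-|\le Ck^{-\beta}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $d\ge2$ apply Theorem \ref{th:entropy} with $\varepsilon=k^{-2/(d+1)}$. Restrict the centres to $Q$ and truncate them to $[0,1]$. Then use $\|\cdot\|_1\le\|\cdot\|_p$, together with $\|\cdot\|_2\le\|\cdot\|_p$ if $d\le3$ and $\|\cdot\|_2^2\le\|\cdot\|_p^p$ if $d>3$. For $d=1$, each member of $\mathcal Q$ is a difference of two monotone functions from $[0,1]$ to $[0,1]$. These have $\varepsilon$-entropy at most $C/\varepsilon$ in $L^2$ (van der Vaart and Wellner (1996), Theorem 2.7.5), which gives the same bounds.

Finally, average the centres over the cells. Averaging is a contraction in $L^1$ and $L^2$. It moves $F$ by at most $Ck^{-2}$ in $L^1$, and hence in squared $L^2$ norm, because the cells meeting the boundary of a convex set have total volume at most $Ck^{-2}$.

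(b) For $d=1$ use all unions of consecutive cells. For $d\ge2$, the compact convex subsets of the cube have a $\delta$-net in the Hausdorff metric with at most $\exp(C\delta^{-(d-1)/2})$ members (Bronshtein (1976)). Take $\delta=k^{-2/(d-1)}$, and let $K'$ be a member within $\delta$ of the closure of $K$. Let $K^+$ consist of the cells meeting $K'+\delta\B$, and $K^-$ of the cells contained in $\{x:x+2\delta\B\subset K'\}$. In all dimensions we include the empty set in $\mathcal E_k$.
\end{proof}

Let $\Phi_k$ be the countable family of all functions $\varphi\circ T$, where $T$ is an invertible affine map with rational coefficients and $\varphi$ is one of
\begin{equation}\label{eq:tests}
 (u-w)_+\ind_{E\setminus E'},\qquad \ind\{u>w\}\ind_{E\setminus E'},\qquad \ind_Q,\qquad 1-\ind_Q,
\end{equation}
with $u,w\in\mathcal V_k$ and $E,E'\in\mathcal E_k$. All these functions take values in $[0,1]$. Write $P_n\varphi=n^{-1}\sum_i\varphi(X_i)$, $P_g\varphi=\int\varphi g\,dx$ and $k_n=\lceil\log(en)\rceil$. For a density $g$, define $\Delta_n(g)$ as the smallest $\Delta\ge1/n$ such that
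\begin{equation}\label{eq:stat}
 |P_n\varphi-P_g\varphi|\le\sqrt{k\Delta\,P_g\varphi^2}+k\Delta
 \quad\text{for all }k\ge k_n,\ \varphi\in\Phi_k .
\end{equation}
Clearly $\Delta_n(g)\le1$. Replacing $f$ by $g$ changes $P_f\varphi$ and $P_f\varphi^2$ by at most $\|f-g\|_1$, and this gives
\[
 \Delta_n(g)\le2\Delta_n(f)+2\|f-g\|_1 .
\]
Fix a sequence $g_1,g_2,\ldots$ in $\U$ that is dense in $\U$ for the $L^1$ norm. Let $\widehat f_n$ be the first $g_i$ with $\Delta_n(g_i)<2\inf_l\Delta_n(g_l)$. This is a measurable estimator with values in $\U$. For every sample it satisfies
\begin{equation}\label{eq:marshall}
 \Delta_n(\widehat f_n)\le4\Delta_n(f)\quad\text{for all }f\in\U .
\end{equation}
This inequality takes the place of Marshall's lemma in the proof of \eqref{eq:source}. The next lemma takes the place of the Dvoretzky--Kiefer--Wolfowitz inequality. It is proved by the usual symmetrization.

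\begin{lemma}\label{lem:dkw}
If the sample is drawn from any density $f$, then $P(n\Delta_n(f)>z)\le Ce^{-cz}$ for all $z>0$.
\end{lemma}

\begin{proof}
Fix $k\ge k_n$ and $2n$ points of $\R^d$. The cells containing their images under $T$ are determined by the signs of $2nd(k^2+1)$ affine functions of the $d(d+1)$ coefficients of $T$. There are at most $(Cnk^2)^{d(d+1)}$ sign patterns. Hence $\Phi_k$ has at most $e^{Ck}$ different restrictions to these points.

Let $P_n'$ be the empirical measure of an independent copy of the sample. Let $y\ge1$ and $s=2y/n$. Exchange the $i$th observations of the two samples at random, independently in $i$. Hoeffding's inequality shows that, outside an event of probability at most $4e^{Ck-y}$,
\begin{equation}\label{eq:sym}
 |P_n\psi-P_n'\psi|\le\sqrt{s\,(P_n+P_n')\psi^2}
 \quad\text{for all }\psi\in\{\varphi,\varphi^2:\varphi\in\Phi_k\}.
\end{equation}
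Since $\varphi^4\le\varphi^2$, the choice $\psi=\varphi^2$ gives $P_n\varphi^2\le3P_n'\varphi^2+s$.

For any one $\varphi$, with probability at least $1/2$ we have both $P_n'\varphi^2\le4P_f\varphi^2$ and $|P_n'\varphi-P_f\varphi|\le2\sqrt{P_f\varphi^2/n}$. Together with \eqref{eq:sym} these inequalities imply
\[
 |P_n\varphi-P_f\varphi|\le6\sqrt{s\,P_f\varphi^2}+s .
\]
Apply this, conditionally on the first sample, to the first $\varphi\in\Phi_k$ violating the last bound. We see that such a $\varphi$ exists with probability at most $8e^{Ck-y}$. For $z$ larger than a suitable constant, take $y=kz/72$ and sum over $k$. For smaller $z$ the assertion is trivial.
\end{proof}

The last lemma is deterministic. It compares two unimodal densities within one band of levels. Write $m_f(t)=t\,|\{f\ge t\}|$, and note that $m_f(t)\le1$.

\begin{lemma}\label{lem:band}
Let $f,g\in\U$, $\Delta\ge\max(\Delta_n(f),\Delta_n(g))$ and $t>0$. Put $m=m_f(t)$ and $\xi_t=(f\wedge4t-g\vee t)_+$. Then
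\begin{equation}\label{eq:band}
 \frac1t\int\xi_t^2\,dx\le C\big(m^{1-\rho}\Delta^\rho+k_n\Delta\big),\qquad
 \int\xi_t\,dx\le C\big(m^{1-\sigma}\Delta^\sigma+\sqrt{mk_n\Delta}\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:stat}, for $k\ge k_n$ and $\varphi\in\Phi_k$,
\begin{equation}\label{eq:pair}
 |P_f\varphi-P_g\varphi|\le\sqrt{k\Delta P_f\varphi^2}+\sqrt{k\Delta P_g\varphi^2}+2k\Delta .
\end{equation}
We may assume $m>0$. The convex set $K=\{f\ge t\}$ then has positive finite volume and is bounded. By John's theorem there is a rational affine map $T$ with
\begin{equation}\label{eq:frame}
 K\subset T^{-1}Q,\qquad |T^{-1}Q|\le C|K| .
\end{equation}
Put $L=K\cap\{g\ge4t\}$ and
\[
 \bar f=\frac{(f-t)_+}{3t}\wedge1,\qquad
 \bar g=\Big(\frac{(g-t)_+}{3t}\wedge1\Big)\ind_K,\qquad
 \psi=(\bar f-\bar g)_+=\frac{\xi_t}{3t}.
\]
The functions $\bar f\circ T^{-1}$ and $\bar g\circ T^{-1}$ belong to $\mathcal Q$, and $\psi$ vanishes outside $K\setminus L$. Let $d\mu=t\,dx$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Lemma \ref{lem:nets}, transported by $T$, supplies approximations $u,w$ of $\bar f,\bar g$ and sets $K^-\subset K$, $L^+\supset L$. Its error bounds hold for the measure $\mu$ with an extra factor $Cm$.

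Let $\varphi\in\Phi_k$ vanish outside $G=K^-\setminus L^+$, and put $Y=\int\varphi\,(f-4t)_+\,dx$. On $G$ we have $f\ge t$ and $g<4t$. Therefore
\[
 P_f\varphi-P_g\varphi\ge3\int\varphi(\bar f-\bar g)\,d\mu+Y,\qquad
 P_f\varphi^2\le4\|\varphi\|^2+Y,\qquad P_g\varphi^2\le4\|\varphi\|^2 .
\]
Insert these bounds in \eqref{eq:pair} and use $\sqrt{k\Delta Y}\le Y+k\Delta$. The term $Y$, which accounts for the large values of $f$, cancels. We are left with
\begin{equation}\label{eq:key}
 \int\varphi(\bar f-\bar g)\,d\mu\le2\sqrt{k\Delta}\,\|\varphi\|+k\Delta .
\end{equation}

First take $\varphi=(u-w)_+\ind_G$. The left side of \eqref{eq:key} is at least $\|\varphi\|^2-C\sqrt{mk^{-\beta}}\,\|\varphi\|$. Also $\|\varphi-\psi\|^2\le Cmk^{-\beta}$. Hence
\[
 \|\psi\|^2\le C(mk^{-\beta}+k\Delta).
\]
The choice $k=k_n+\lceil(m/\Delta)^{1-\rho}\rceil$ gives the first bound in \eqref{eq:band}.

Next take $\varphi=\ind\{u>w\}\ind_G$. Now $\|\varphi\|^2\le m$, and the left side of \eqref{eq:key} is at least $\int\psi\,d\mu-Cmk^{-2/(d+1)}$. Since $\int\psi\,d\mu\le m$ and $m\wedge k\Delta\le\sqrt{mk\Delta}$, we obtain
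\[
 \int\psi\,d\mu\le C\big(mk^{-2/(d+1)}+\sqrt{mk\Delta}\big).
\]
The choice $k=k_n+\lceil(m/\Delta)^{1-2\sigma}\rceil$ gives the second bound.
\end{proof}

\begin{thm}[Main result]\label{th:main}
For all $d\ge1$ and $n\ge1$, every sample and every $f\in\U$,
\begin{equation}\label{eq:main}
 D(\widehat f_n,f)\le C\big(\Delta_n(f)^\rho+\Delta_n(f)\log(en)\big),
\end{equation}
where $C$ depends only on $d$.
\end{thm}

\begin{proof}
Write $g=\widehat f_n$ and $\Delta=4\Delta_n(f)$. By \eqref{eq:marshall}, Lemma \ref{lem:band} applies to both pairs $(f,g)$ and $(g,f)$. So it suffices to bound the part $D_+$ of \eqref{eq:D} in which $f(x)\wedge f(y)>g(x)\wedge g(y)$.

Put $K_t=\{f\ge t\}$, $L_s=\{g\ge s\}$ and $V(t)=|K_t|$. The upper level sets of $f(x)\wedge f(y)$ are the products $K_t\times K_t$. Hence
\begin{align*}
 D_+&=\iint_{0<s<t}\big(|K_t|^2-|K_t\cap L_s|^2\big)\,ds\,dt
 \le2\iint_{0<s<t}V(t)\,|K_t\setminus L_s|\,ds\,dt\\
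 &=2\int_{\{f>g\}}\int_{g(x)}^{f(x)}(t-g(x))V(t)\,dt\,dx .
\end{align*}
Substitute $t=g(x)+v(f(x)-g(x))$, which is at least $vf(x)$. This gives
\begin{equation}\label{eq:weight}
 D_+\le\int(f-g)_+^2\,W(f)\,dx,\qquad\text{where}\quad W(t)=2\int_0^1vV(vt)\,dv .
\end{equation}
The function $W$ is nonincreasing, and $\int_0^\infty W\,dt=2$ because $\int_0^\infty V\,dt=1$. Thus $\sum tW(t)\le4$, where $t$ runs through the integer powers of $2$.

On the set $\{2t\le f<4t\}$ we have $(f-g)_+\le2\xi_t$. By \eqref{eq:weight} and Lemma \ref{lem:band},
\[
 D_+\le4\sum_tW(t)\int\xi_t^2\,dx\le C(\Delta^\rho+k_n\Delta)\sum_t tW(t),
\]
which proves \eqref{eq:main}.
\end{proof}

We turn to the consequences. Let the sample be drawn from $f\in\U$. By Lemma \ref{lem:dkw}, $E\Delta_n(f)^s\le C(d,s)n^{-s}$ for every $s>0$. Hence \eqref{eq:main} yields the upper bound in \eqref{eq:minimax}. It also yields, for every $0<\delta<1$,
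\begin{equation}
 P\Big(D(\widehat f_n,f)\le Cn^{-\rho}\log\frac2\delta\Big)\ge1-\delta .
\end{equation}
The number of observations needed for a given accuracy and confidence can thus be fixed in advance for all unimodal densities. The construction works with any subclass in place of $\U$. For the nonincreasing densities it gives a nonincreasing estimator with risk $O(n^{-2/3})$ in the loss of \eqref{eq:source}.

The next consequence concerns the classical losses. Write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2dx$.

\begin{thm}\label{th:classical}
If $f\in\U$ satisfies \eqref{eq:renyi}, then for all $n\ge1$
\[
 E\,h^2(\widehat f_n,f)\le Cn^{-\rho},\qquad E\|\widehat f_n-f\|_1\le Cn^{-\sigma},
\]
where $C$ depends only on $d$, $\gamma$ and $H$.
\end{thm}

\begin{proof}
In this proof the constants may depend on $\gamma$ and $H$. Again write $g=\widehat f_n$ and $\Delta=4\Delta_n(f)$. Choose $t_*>0$ so that both integrals $\int f^{1\pm\gamma}t_*^{\mp\gamma}dx$ are at most $\sqrt H$. Then
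\begin{equation}\label{eq:tails}
 m_f(t)\le\sqrt H\min\Big(\frac t{t_*},\frac{t_*}t\Big)^{\gamma},\qquad
 P_f\big(f\notin[t_*/s,\,t_*s]\big)\le2\sqrt H\,s^{-\gamma}\quad(s\ge1).
\end{equation}
Put $b=2/\gamma$ and $I=[t_*n^{-b},t_*n^b]$. Then $P_f(f\notin I)\le C/n$.

We need a similar bound for $g$. As in \eqref{eq:frame}, choose rational affine images $\Pi,\Pi'$ of $Q$ such that, up to null sets,
\[
 \Pi\supset\{g\ge t_*n^b\},\quad|\Pi|\le\frac{Cn^{-b}}{t_*};\qquad
 \Pi'\supset\{f\ge t_*n^{-b/2}\},\quad|\Pi'|\le\frac{Cn^{b/2}}{t_*}.
\]
By \eqref{eq:tails} with $s=n^{b/2}$, both $\Pi$ and the complement of $\Pi'$ have $P_f$-measure at most $C/n$. Their indicators belong to $\Phi_{k_n}$. By \eqref{eq:pair}, both therefore have $P_g$-measure at most $Ck_n\Delta$. The part of $\Pi'$ where $g<t_*n^{-b}$ has $P_g$-measure at most $C/n$. Thus $P_g(g\notin I)\le Ck_n\Delta$.

Put $\zeta=\Delta^\rho+k_n\Delta$. Lemma \ref{lem:band} for the pair $(g,f)$ at level $t/2$ gives $t\,|\{g\ge t,\ f<t/2\}|\le C\zeta$. Consequently
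\begin{equation}\label{eq:mg}
 m_g(t)\le2m_f(t/2)+C\zeta .
\end{equation}

Cover $I$ by at most $Ck_n$ bands $[2t,4t)$, with $t/t_*$ an integer power of $2$. Where $f>g$ we have $(\sqrt f-\sqrt g)^2\le\min(f,(f-g)^2/f)$, and the symmetric bound holds where $g>f$. Apply the first bound of \eqref{eq:band} in each band to both pairs, and sum with the help of \eqref{eq:tails} and \eqref{eq:mg}. We obtain
\[
 h^2(f,g)\le C\Delta^\rho\big(1+k_n\zeta^{1-\rho}\big)+Ck_n^2\Delta .
\]
In the same way the second bound of \eqref{eq:band} gives
\[
 \|f-g\|_1=2\int(f-g)_+\,dx\le C\big(\Delta^\sigma+\sqrt{k_n\Delta}\big).
\]
It remains to take expectations, using Lemma \ref{lem:dkw} and the inequalities $\rho\le2/3$, $\sigma\le1/3$.
\end{proof}

A log-concave density satisfies $f((x+x_0)/2)\ge\sqrt{f(x)f(x_0)}$, and so $\int f^{1/2}\le2^d\|f\|_\infty^{-1/2}$. It therefore satisfies \eqref{eq:renyi} with $\gamma=1/2$ and $H=2^d$. For $d\ge3$, the Hellinger bound of Theorem \ref{th:classical} matches the lower bound $c\,n^{-2/(d+1)}$ of Kim and Samworth (2016) for the log-concave class.

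We now show that all three of our rates are optimal.

\begin{thm}\label{th:lower}
Let $\mathcal F$ be the class of $f\in\U$ that vanish outside the unit ball $\B$ and satisfy $\sup_\B f\le2\inf_\B f$. For all $n\ge1$ and every nonnegative estimator $\widetilde f_n$,
\[
 \sup_{\mathcal F}E\,D(\widetilde f_n,f)\ge cn^{-\rho},\qquad
 \sup_{\mathcal F}E\,h^2(\widetilde f_n,f)\ge cn^{-\rho},\qquad
 \sup_{\mathcal F}E\|\widetilde f_n-f\|_1\ge cn^{-\sigma}.
\]
Every member of $\mathcal F$ satisfies \eqref{eq:renyi} with $H=2$ and any $0<\gamma<1$.
\end{thm}

\begin{proof}
The last assertion is immediate. Take an integer $l\ge1$ and $0<\delta\le1/(4l)$. In each of the balls $(1-\frac i{2l})\B$, $0\le i<l$, choose $N$ antipodal pairs of caps of depth $\delta$, all disjoint, with $N\ge c\delta^{-(d-1)/2}$. Each cap has volume comparable to $v=\delta^{(d+1)/2}$.

Given $\omega\in\{0,1\}^{lN}$, remove from each pair the cap indicated by the corresponding coordinate of $\omega$. This leaves nested convex sets $G_i(\omega)$, which contain $\frac12\B$ and whose volumes do not depend on $\omega$. Hence
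\[
 f_\omega=a\Big(\ind_\B+\frac1l\sum_{i<l}\ind_{G_i(\omega)}\Big)\in\mathcal F
\]
for a normalizing constant $a$ that does not depend on $\omega$ and satisfies $c\le a\le C$.

Suppose that $\omega$ and $\omega'$ differ in $r$ coordinates. Then $\|f_\omega-f_{\omega'}\|_1\ge crv/l$, while $h^2(f_\omega,f_{\omega'})$ and $\|f_\omega-f_{\omega'}\|_2^2$ are at least $crv/l^2$. The same lower bound holds for $D(f_\omega,f_{\omega'})$. To see this, restrict $y$ in \eqref{eq:D} to $\frac12\B$, where both densities take their common maximal value.

For $r=1$, the Kullback--Leibler divergence between the laws of the two samples is at most $Cnv/l^2$. If this quantity is at most $1$, Assouad's lemma (Tsybakov (2009), Theorem 2.12) states that every estimator of $\omega$ makes, for some $\omega$, at least $clN$ errors on average. Apply it to the index of the $f_\omega$ nearest to $\widetilde f_n$ in the metric concerned. By the triangle inequality, the maximal risk is at least $c\delta/l$ for $D$ and $h^2$, and at least $c\delta$ for $L^1$.

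The choice $l=\lceil n^\sigma\rceil$, $\delta=c/l$ gives the orders $n^{-4/(d+5)}$ and $n^{-\sigma}$ respectively. The choice $l=1$, $\delta=cn^{-2/(d+1)}$ gives the order $n^{-2/(d+1)}$ for $D$ and $h^2$.
\end{proof}

With $\delta=1/(4l)$, the Varshamov--Gilbert bound extracts from the same family $\exp(cl^{(d+1)/2})$ functions at mutual $L^1$ distances at least $c/l$. So the order in Theorem \ref{th:entropy} is also exact.

Finally, we explain why the Kolmogorov--Smirnov statistic over all convex sets, the most obvious analogue of the one in \eqref{eq:source}, cannot be used in place of $\Delta_n$. Let $d=2$, and let $f\in\U$ be the average of the uniform densities on the nested rectangles $R_i=[0,L^i]\times[0,L^{2i}]$, $1\le i\le N$. An observation from the $j$th component has the form $(UL^j,VL^{2j})$, with $U,V$ uniform on $[0,1]$. Let $V_*$ be the smallest $V$ in the sample. If the $i$th component is not sampled, rescale $R_i$ to the unit square. All observations then satisfy $x_1\le(1+x_2/V_*)/L$, and so does their convex hull. This hull therefore has empirical measure $1$ and probability at most $n/N+(1+1/V_*)/L$. Letting $N,L\to\infty$, we see that for every $n$ the expectation of that statistic has supremum $1$ over the unimodal densities in the plane.

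\end{document}
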